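# A short proof of consistency for minimum contrast estimation in speckle fluorescence microscopy

Claude

*Autonomous unpublished manuscript*

**Résumé** – Liu *et al.* ont établi la consistance de l'estimateur marginal en microscopie par speckles, jusqu'au double de la fréquence de coupure. Nous en donnons une preuve courte et autonome, identifiabilité comprise. Le modèle est discret et périodique, les images sont i.i.d., l'objet vrai est positif ou nul, le bruit est blanc et non nul, et la covariance du speckle est égale à la réponse impulsionnelle. La convergence est presque sûre, sur tout ensemble de paramètres contenant la vraie valeur. Sous contrainte de positivité, l'estimateur par blocs est lui aussi consistant.

**Abstract** – Liu *et al.* showed that the marginal estimator of speckle microscopy is consistent up to twice the cutoff frequency. We give a short, self-contained proof, identifiability included. The model is discrete and periodic, with i.i.d. images, a nonnegative true object, white noise of positive variance, and a speckle covariance equal to the point spread function. The proof rests on the law of large numbers and two eigenvalue computations. It gives almost sure convergence on any parameter set containing the true value. Under a nonnegativity constraint, the patch based estimator is shown to be consistent too.

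## 1 Introduction

A wide-field fluorescence microscope transmits only the spatial frequencies lying in a disk of radius $\nu_{\rm psf}$. A non-uniform illumination shifts higher frequencies of the object into this disk, which is the principle of structured illumination microscopy [1]. Under an illumination $I_m$, an object $\rho$ produces the image

$$y_m=h\star(\rho I_m)+\varepsilon_m, \tag{1}$$

where $h$ is the point spread function (PSF) and $\varepsilon_m$ is noise. Unknown speckle patterns can serve as illuminations [2].

Suppose that the speckle covariance equals the PSF. Idier *et al.* [3] proved that the first two moments of the data then determine a nonnegative object up to the frequency $2\nu_{\rm psf}$. Their argument recovers a positive kernel as the unique positive square root of another. Labouesse *et al.* [4] later showed, by a bilinear identity and analyticity, that the variance image is enough.

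A marginal estimator that fits the two moments was proposed in [3], and its consistency is the main result of Liu *et al.* [5]. Their proof applies a general theorem on M-estimators over a bounded open set (Theorem 1 of [5], see [6, Chap. 5]). This requires continuity of the criterion, its uniform convergence, and a strict minimum of its limit. The last property is imported from [3].

We prove consistency directly, without the general theorem, uniform convergence, compactness or a prior identifiability result. We compare the criterion at just two points, the estimate and the true object, and deduce that the fitted moments converge. We then encode the estimation error in a symmetric matrix. **The covariance bounds its eigenvalues from above and the mean gives their sum**, so they all tend to zero. Unlike the uniqueness arguments of [3, 4], this requires no sign condition on the competing object.

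Several ingredients have earlier sources. The matrix $\mathbf H^{1/2}\mathbf R\mathbf H^{1/2}$ used below, and the recovery of its square from the covariance, come from [3, Sec. V-B]. Proving consistency through the fitted moments is classical in covariance structure analysis [7, 8]. Testing $\mathbf A^2-\mathbf B^2$ on the eigenvectors of $\mathbf A-\mathbf B$ is a device of Powers and Størmer [9]. Our contribution is to use this device on one side only, to let the mean supply the other side, and so to obtain the whole theorem in one short argument.

## 2 Marginal estimation setting

Images are vectors of $\mathbb R^N$. Let $\mathbf H$ be the matrix of convolution by $h$, and write $\mathbf R=\mathrm{Diag}(\boldsymbol\rho)$. A star marks quantities attached to the true object $\boldsymbol\rho^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\mathbf 1=(1,\dots,1)^T$. We work with the model of [5], whose assumptions we spell out.

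**(A1)** The images $\boldsymbol y_m=\mathbf H\mathbf R^*\mathbf I_m+\boldsymbol\varepsilon_m$ are i.i.d. The speckle $\mathbf I_m$ has mean $I_0\mathbf 1$, with $I_0>0$, and covariance $\mathbf H$. The noise is centered, uncorrelated with the speckle, and has covariance $\sigma^2\mathbf I_d$, with $\sigma>0$.

**(A2)** The convolution is periodic. Being a covariance, $\mathbf H$ is symmetric and its transfer function $\tilde h$ is nonnegative. The passband $\mathcal D=\{k:\tilde h(k)>0\}$ contains $0$.

**(A3)** The true fluorescence density is nonnegative: $\boldsymbol\rho^*\ge0$.

Assumption (A3) enters [5] through the result of [3]. Non-periodic convolution is treated in Remark 2.

An object $\boldsymbol\rho$ predicts the mean and covariance

$$\boldsymbol\mu=I_0\mathbf H\boldsymbol\rho,\qquad \boldsymbol\Gamma=\mathbf{HRHRH}+\sigma^2\mathbf I_d, \tag{2}$$

and $\boldsymbol\Gamma$ is always positive definite. Let $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Gamma}$ be the empirical mean and covariance of $M$ images, both normalized by $1/M$. Up to a term independent of $\boldsymbol\rho$, the Kullback–Leibler criterion of [5, Eq. (5)] is

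$$\begin{aligned}
D_M(\boldsymbol\rho)&=\log|\boldsymbol\Gamma|+\frac1M\sum_{m=1}^M(\boldsymbol y_m-\boldsymbol\mu)^T\boldsymbol\Gamma^{-1}(\boldsymbol y_m-\boldsymbol\mu)\\
&=\log|\boldsymbol\Gamma|+\mathrm{Tr}(\boldsymbol\Gamma^{-1}\hat{\boldsymbol\Gamma})+q,
\end{aligned} \tag{3}$$

where $q=(\boldsymbol\mu-\hat{\boldsymbol\mu})^T\boldsymbol\Gamma^{-1}(\boldsymbol\mu-\hat{\boldsymbol\mu})$.

Let $\mathcal S$ be the ideal low-pass filter on the doubled band $\mathcal D+\mathcal D$, which is the discrete form of the disk of radius $2\nu_{\rm psf}$. The quantity to estimate is $\boldsymbol\theta^*=\mathcal S\boldsymbol\rho^*$. The estimator of [5] minimizes $D_M(\mathcal S^+\boldsymbol\theta)$ over a set $\Theta$ of filtered objects, where $^+$ denotes the pseudo-inverse. Since $\mathcal S$ is an orthogonal projector, $\mathcal S^+\boldsymbol\theta=\boldsymbol\theta$ on its range.

## 3 Asymptotic analysis

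**Theorem 1.** *Assume (A1)–(A3). Let $\hat{\boldsymbol\rho}_M$ be random vectors of $\mathbb R^N$ such that*

$$D_M(\hat{\boldsymbol\rho}_M)\le D_M(\boldsymbol\rho^*)+\eta_M, \tag{4}$$

*where $\eta_M\to0$ almost surely. Then $\mathcal S\hat{\boldsymbol\rho}_M\to\boldsymbol\theta^*$ almost surely.*

*In particular, let $\Theta$ be any subset of the range of $\mathcal S$ that contains $\boldsymbol\theta^*$. If $\hat{\boldsymbol\theta}_M$ minimizes $D_M$ over $\Theta$, exactly or to within $\eta_M$, then $\hat{\boldsymbol\theta}_M\to\boldsymbol\theta^*$ almost surely, and hence in probability.*

The result of [5] is the convergence in probability, for $\Theta$ bounded and open and $\eta_M=0$.

*Proof.* **Step 1: rewriting the model.** Put $\mathbf G=\mathbf H^{1/2}$ and $\mathbf A(\boldsymbol\rho)=\mathbf{GRG}$. This matrix is symmetric and linear in $\boldsymbol\rho$. The vector $\boldsymbol w=\mathbf 1/\tilde h(0)$ satisfies $\mathbf H\boldsymbol w=\mathbf 1$, so (2) reads

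$$\boldsymbol\mu=I_0\mathbf{GAG}\boldsymbol w,\qquad \boldsymbol\Gamma=\mathbf G\mathbf A^2\mathbf G+\sigma^2\mathbf I_d. \tag{5}$$

Conversely, from $\mathbf G^+\mathbf G\mathbf G=\mathbf G\mathbf G\mathbf G^+=\mathbf G$ and $\mathrm{Tr}\,\mathbf A=\mathrm{Tr}(\mathbf{RH})=h(0)\mathbf 1^T\boldsymbol\rho$, we get

$$\mathbf A^2=\mathbf G^+(\boldsymbol\Gamma-\sigma^2\mathbf I_d)\mathbf G^+,\qquad \mathrm{Tr}\,\mathbf A=\frac{h(0)}{I_0}\,\boldsymbol w^T\boldsymbol\mu. \tag{6}$$

Next, $\mathrm{Tr}(\mathbf A^2)=\sum_{i,j}\rho_iH_{ij}^2\rho_j$ is the quadratic form of convolution by $h^2$. The transfer function of $h^2$ is $\frac1N\sum_l\tilde h(l)\tilde h(k-l)$, which is positive for $k\in\mathcal D+\mathcal D$ and zero elsewhere. If $\kappa$ is its least positive value, then

$$\kappa\|\mathcal S\boldsymbol\rho\|^2\le\mathrm{Tr}\big(\mathbf A(\boldsymbol\rho)^2\big),\qquad \mathbf A(\boldsymbol\rho-\mathcal S\boldsymbol\rho)=0. \tag{7}$$

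By (5) and (7), $D_M(\boldsymbol\theta^*)=D_M(\boldsymbol\rho^*)$. Thus $\hat{\boldsymbol\theta}_M$ satisfies (4), and it suffices to prove the first assertion.

**Step 2: the fitted moments converge.** By the strong law of large numbers, almost every outcome satisfies $\hat{\boldsymbol\mu}\to\boldsymbol\mu^*$, $\hat{\boldsymbol\Gamma}\to\boldsymbol\Gamma^*$ and $\eta_M\to0$. Fix such an outcome. For large $M$, the matrix $\hat{\boldsymbol\Gamma}$ is positive definite. In terms of the eigenvalues $\lambda_i>0$ of $\mathbf Q=\hat{\boldsymbol\Gamma}^{1/2}\boldsymbol\Gamma^{-1}\hat{\boldsymbol\Gamma}^{1/2}$, Eq. (3) becomes

$$D_M(\boldsymbol\rho)-\log|\hat{\boldsymbol\Gamma}|-N=\sum_{i=1}^N(\lambda_i-1-\log\lambda_i)+q. \tag{8}$$

The function $\lambda-1-\log\lambda$ decreases strictly to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$. In particular, all terms on the right are nonnegative.

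At $\boldsymbol\rho=\boldsymbol\rho^*$, we have $\mathbf Q\to\mathbf I_d$ and $q\to0$, so (8) tends to $0$. By (4), it also tends to $0$ at $\boldsymbol\rho=\hat{\boldsymbol\rho}_M$, where we evaluate everything from now on. Hence $q\to0$ and every $\lambda_i\to1$, that is, $\mathbf Q\to\mathbf I_d$. It follows that

$$\boldsymbol\Gamma=\hat{\boldsymbol\Gamma}^{1/2}\mathbf Q^{-1}\hat{\boldsymbol\Gamma}^{1/2}\to\boldsymbol\Gamma^*.$$

Since $\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|^2\le\|\boldsymbol\Gamma\|\,q$, we also have $\boldsymbol\mu\to\boldsymbol\mu^*$.

**Step 3: the filtered object converges.** Write $\mathbf A=\mathbf A(\hat{\boldsymbol\rho}_M)$ and $\mathbf B=\mathbf A(\boldsymbol\rho^*)$. By (A3), $\mathbf B$ is positive semi-definite. By Step 2 and (6),

$$e_M:=\|\mathbf A^2-\mathbf B^2\|^{1/2}\to0,\qquad s_M:=\mathrm{Tr}(\mathbf A-\mathbf B)\to0.$$

Let $t_1,\dots,t_N$ be the eigenvalues of $\mathbf A-\mathbf B$, with orthonormal eigenvectors $\boldsymbol u_i$. Since $\mathbf A\boldsymbol u_i=\mathbf B\boldsymbol u_i+t_i\boldsymbol u_i$,

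$$\boldsymbol u_i^T(\mathbf A^2-\mathbf B^2)\boldsymbol u_i=\|\mathbf A\boldsymbol u_i\|^2-\|\mathbf B\boldsymbol u_i\|^2=t_i^2+2t_i\,\boldsymbol u_i^T\mathbf B\boldsymbol u_i. \tag{9}$$

If $t_i\ge0$, the right side is at least $t_i^2$. So every $t_i$ is at most $e_M$. As the $t_i$ sum to $s_M$,

$$s_M-(N-1)e_M\le t_i\le e_M .$$

All the $t_i$ therefore tend to $0$, and (7) gives

$$\kappa\|\mathcal S(\hat{\boldsymbol\rho}_M-\boldsymbol\rho^*)\|^2\le\sum_i t_i^2\to0.\qquad\blacksquare$$

**Remark 1 (sharpness).** The band cannot be enlarged. By (5) and (7), a frequency outside $\mathcal D+\mathcal D$ does not affect $D_M$. This includes any grid frequency in the disk of radius $2\nu_{\rm psf}$ that is not a sum of two grid frequencies of $\mathcal D$. Nor can (A3) simply be dropped: if $\mathbf H\boldsymbol\rho^*=0$ and $\mathcal S\boldsymbol\rho^*\ne0$, then $\boldsymbol\rho^*$ and $-\boldsymbol\rho^*$ have the same moments.

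**Remark 2 (non-periodic convolution).** The simulations of [5] use the block-Toeplitz matrix $H_{ij}=h(r_i-r_j)$, where the $r_i$ are the pixel positions and $h$ is the Airy pattern. Its continuous Fourier transform $\tilde h$ is nonnegative, and positive on an open disk. A nonzero trigonometric polynomial cannot vanish on a disk, so for $\boldsymbol x\ne0$,

$$\boldsymbol x^T\mathbf H\boldsymbol x=\int\tilde h(\nu)\Big|\sum_jx_je^{2\pi \mathrm i\,\nu\cdot r_j}\Big|^2d\nu>0 .$$

Thus $\mathbf H$ is invertible and $\boldsymbol\rho\mapsto\mathbf A(\boldsymbol\rho)$ is injective. Equations (5)–(7) then hold with $\boldsymbol w=\mathbf H^{-1}\mathbf 1$, with $\mathcal S$ replaced by $\mathbf I_d$, and with some $\kappa>0$. Steps 2 and 3 are unchanged. Under (A1), (A3) and (4), we obtain $\hat{\boldsymbol\rho}_M\to\boldsymbol\rho^*$ almost surely, so every filtered version converges as well.

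## 4 Patch based estimator

To lower the computing cost, Liu *et al.* partition the pixels into patches and add up the criteria of the patches [5, Eq. (16)]. They assess the resulting estimator by simulation. Its criterion, which we call $F_M$, is the second line of (3) with $\boldsymbol\Gamma$ and $\hat{\boldsymbol\Gamma}$ replaced by their block-diagonal parts.

As a by-product, identity (9) also applies to this estimator. The idea of pairing the variance error with the object error is taken from [4]. The trace inequality that results is the case $p=3$ of [10].

**Theorem 2.** *Assume (A1)–(A3) and fix any partition into patches, possibly single pixels. Suppose that $\hat{\boldsymbol\rho}_M\ge0$ and $F_M(\hat{\boldsymbol\rho}_M)\le F_M(\boldsymbol\rho^*)+\eta_M$, where $\eta_M\to0$ almost surely. Then $\mathcal S\hat{\boldsymbol\rho}_M\to\boldsymbol\theta^*$ almost surely.*

*Proof.* Step 2 applies unchanged to the block-diagonal parts of the covariances. Hence the diagonal $\boldsymbol v$ of $\boldsymbol\Gamma-\boldsymbol\Gamma^*$ tends to $0$ almost surely.

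Keep the notation of Step 3, and put $\boldsymbol\delta=\mathcal S(\hat{\boldsymbol\rho}_M-\boldsymbol\rho^*)$ and $b_i=\boldsymbol u_i^T\mathbf B\boldsymbol u_i$. Both $b_i$ and $t_i+b_i=\boldsymbol u_i^T\mathbf A\boldsymbol u_i$ are now nonnegative, so $t_i+2b_i\ge|t_i|$. By (7), $\mathbf A-\mathbf B=\mathbf G\,\mathrm{Diag}(\boldsymbol\delta)\,\mathbf G$. Then (5) and (9) give

$$\boldsymbol\delta^T\boldsymbol v=\mathrm{Tr}\big((\mathbf A-\mathbf B)(\mathbf A^2-\mathbf B^2)\big)=\sum_it_i^2(t_i+2b_i)\ge\sum_i|t_i|^3 .$$

By (7) again, $\max_it_i^2\ge\kappa\|\boldsymbol\delta\|^2/N$. The Cauchy–Schwarz inequality now yields $\|\boldsymbol\delta\|^2\le(N/\kappa)^{3/2}\|\boldsymbol v\|\to0$. $\blacksquare$

## 5 Conclusion and perspectives

Under (A1)–(A3), consistency of the marginal estimator comes down to two identities. Equation (8) forces the fitted moments to converge. Equation (9), together with the trace supplied by the mean image, carries this convergence to the object on the doubled band. The same identities cover the patch based estimator under a nonnegativity constraint.

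These results concern a fixed grid, and estimates whose criterion is asymptotically no larger than that of the true object. They do not show that a local optimization method reaches such estimates, which would require a separate analysis.

## References

[1] M. G. Gustafsson, "Surpassing the lateral resolution limit by a factor of two using structured illumination microscopy", *J. Microscopy*, vol. 198, no. 2, pp. 82–87, 2000.

[2] E. Mudry, K. Belkebir, J. Girard, J. Savatier, E. Le Moal, C. Nicoletti, M. Allain, and A. Sentenac, "Structured illumination microscopy using unknown speckle patterns", *Nature Photonics*, vol. 6, no. 5, pp. 312–315, 2012.

[3] J. Idier, S. Labouesse, M. Allain, P. Liu, S. Bourguignon, and A. Sentenac, "On the superresolution capacity of imagers using unknown speckle illuminations", *IEEE Trans. Comput. Imaging*, vol. 4, pp. 87–98, 2018; arXiv:1512.06260.

[4] S. Labouesse, J. Idier, M. Allain, G. Giroussens, T. Mangeat, and A. Sentenac, "Super-resolution capacity of variance-based stochastic fluorescence microscopy", arXiv:2311.13897, 2023.

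[5] P. Liu, J. Idier, S. Bourguignon, M. Allain, S. Labouesse, and A. Sentenac, "Minimum contrast estimation for super-resolution fluorescence microscopy using speckle patterns".

[6] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[7] A. Shapiro, "A note on the consistency of estimators in the analysis of moment structures", *British J. Math. Statist. Psych.*, vol. 37, pp. 84–88, 1984.

[8] Y. Kano, "Conditions on consistency of estimators in covariance structure model", *J. Japan Statist. Soc.*, vol. 16, pp. 75–80, 1986.

[9] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations", *Comm. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[10] É. Ricard, "An inequality in noncommutative $L_p$-spaces", arXiv:1601.07456, 2016.
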